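# Reweighting without Smoothing: Global Convergence of IRLS for $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) is a classical method for minimizing the $\ell_1$ norm over an affine space. Existing guarantees smooth its weights, damp its steps, or assume a non-degenerate problem, and Straszak and Vishnoi identify convergence of the unmodified method as an open problem. We prove that for every instance and almost every initialization, unmodified IRLS converges to a global minimizer at a linear rate. We also determine the limit of its dual estimates and the exact decay rate of every coordinate. The proof applies an estimate, which can be read as a gradient inequality for the Hadamard surrogate of the $\ell_1$ norm, to successively smaller groups of vanishing coordinates. The rate is necessarily asymptotic: on an explicit family of instances, the expected time to reach a constant-factor approximation from a random feasible point is doubly exponential in the dimension.

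## 1 Introduction and Background

Let $\mathcal A\subset\mathbb R^d$ be a nonempty affine space with $0\notin\mathcal A$. We study

$$P^*=\min_{\beta\in\mathcal A}\|\beta\|_1. \tag{1}$$

For $\mathcal A=\{\beta:X\beta=y\}$ this is basis pursuit. If $\mathcal A$ consists of the residual vectors of a linear model, it is least absolute deviations regression. Shortest paths and $c$-optimal designs are further special cases.

### 1.1 Reweighted Least Squares

**The method.** IRLS replaces (1) by the quadratic problems

$$\beta^{t+1}=\arg\min_{\beta\in\mathcal A}\sum_{i=1}^d\frac{\beta_i^2}{|\beta_i^t|}. \tag{2}$$

The scheme descends from Weiszfeld's algorithm [24] and was proposed for regression by Schlossmacher [19]. A coordinate that becomes exactly zero stays zero, so some initializations fail. Straszak and Vishnoi [20] give such an example, prove convergence of a damped variant, and leave convergence of (2) itself open.

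**Two obstacles.** The first difficulty is degeneracy. Near a point with fewer than $\operatorname{rank}X$ nonzero entries, the multipliers of (2) depend on ratios between vanishing coordinates. Convergence of the iterates then does not by itself yield a certificate of optimality. Such points are the usual case in sparse recovery.

The second difficulty is that (2) might collapse an open set of initializations onto a lower-dimensional set, and later onto a coordinate hyperplane. Random initialization would then be no remedy.

### 1.2 Our Contributions

Kolb, Müller, Bischl and Rügamer [13] transfer sparse regularization problems to smooth surrogates by writing $\beta=u\odot v$ and penalizing the factors quadratically. Balanced factorizations connect the two problems. The iteration (2) can be written as a block method on such a surrogate. We

- prove a gradient inequality of exponent $1/2$ for the surrogate, valid also at degenerate and non-optimal critical levels (Lemma 3);
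- show that every run without exact zeros converges linearly to a minimizer, and identify its dual limit (Theorem 1);
- show that almost no initialization produces a harmful zero, which gives global convergence for every instance (Theorem 2);
- construct instances with doubly exponential transients (Theorem 3).

**Outline.** Section 2 introduces the Hadamard form of IRLS. Section 3 analyzes one scale of coordinates, and Section 4 combines all scales. Section 5 treats initialization and Section 6 complexity. Sections 7 and 8 discuss related work and limitations. Remaining proofs are in the appendix.

## 2 Set-Up and Preliminary Results

**Notation.** Absolute values, signs, square roots and quotients of vectors are taken entrywise, and $\odot$ is the entrywise product. The restriction of $x$ to $S\subseteq[d]$ is $x_S$, and $\mathbb R^S$ is identified with the vectors supported in $S$. The direction space of $\mathcal A$ is $V$. A sequence converges *geometrically* if its distance to the limit is $O(q^t)$ for some $q<1$. Constants $C$ may change between occurrences but never depend on $t$.

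**Definition 1 (IRLS).** For $w\ge0$, let $\Psi(w)$ minimize $\sum_{i:w_i>0}\beta_i^2/w_i$ over the points $\beta\in\mathcal A$ with $\operatorname{supp}\beta\subseteq\operatorname{supp}w$, provided such points exist. Let $E(w)$ be the minimum. A *run* is a sequence

$$\beta^{t+1}=\Psi(w^t),\qquad w^{t+1}=|\beta^{t+1}|,$$

started from positive weights $w^0$, or from $w^0=|\beta^0|$ with $\beta^0\in\mathcal A$. It is *regular* if no $\beta^t$ with $t\ge1$ has a zero entry.

**Hadamard form.** The AM–GM inequality gives the smooth variational form [10, 12, 13]

$$2\|\beta\|_1=\min_{u\odot v=\beta}\|u\|_2^2+\|v\|_2^2,$$

attained at the balanced factors $v=\sqrt{|\beta|}$ and $u=\operatorname{sign}(\beta)\odot v$. An IRLS step starts from these factors, minimizes $\|u\|_2^2$ subject to $u\odot v\in\mathcal A$, and rebalances. Neither operation increases the surrogate. Hence, whenever $w^t=|\beta^t|$,

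$$0<E(w^t)\le\|\beta^t\|_1,\qquad \|\beta^{t+1}\|_1\le\|\beta^t\|_1. \tag{3}$$

**Weighted projections.** For $w>0$, the point $\Psi(w)$ is the unique $\beta\in\mathcal A$ with $\beta/w\in V^\perp$. We use the following classical formula, a consequence of the Cauchy–Binet identity.

**Proposition 1** ([2, 6]). *Let $X\in\mathbb R^{m\times d}$ have rank $m$, let $y\in\mathbb R^m$, and let $w>0$. For each set $B$ of $m$ columns with $X_B$ invertible, let $\beta^B$ be the solution of $X\beta=y$ supported in $B$. The minimizer of $\sum_i\beta_i^2/w_i$ subject to $X\beta=y$ is the convex combination of the $\beta^B$ with coefficients proportional to $\det(X_B)^2\prod_{i\in B}w_i$.*

The $\beta^B$ are the *basic points* of $\mathcal A$. Equivalently, $\beta\in\mathcal A$ is basic if $V\cap\mathbb R^{\operatorname{supp}\beta}=\{0\}$.

For a nonzero subspace $Z\subseteq\mathbb R^n$ and weights $w>0$, let $G_w(c)$ be the unique $g\in c+Z^\perp$ with $w\odot g\in Z$.

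**Lemma 1 (Bounded multipliers).** *There is a constant $C$, depending only on $Z$, such that $\|G_w(c)\|_\infty\le C\|c\|_\infty$ for all $c$ and all $w>0$.*

**Lemma 2 (Bounded response).** *Fix $c\notin Z^\perp$. There is a constant $C$ such that for all $w>0$, the vector $g=G_w(c)$ satisfies $\|w\odot g\|_1\le C\sum_iw_ig_i^2$.*

**Dual certificates.** The dual of (1) minimizes $\|h\|_\infty$ over

$$\mathcal D=\{h:\langle h,\beta\rangle=1\text{ for all }\beta\in\mathcal A\}.$$

Degenerate instances can have many dual solutions. One of them is distinguished.

**Definition 2 (Strict certificate).** Let $h^*$ be the point of $\mathcal D$ whose absolute entries, sorted decreasingly, are lexicographically smallest. The *strict certificate* is $g^*=P^*h^*$.

The point $h^*$ is Rice's strict Chebyshev solution [18], which exists and is unique.

## 3 Convergence on a Single Scale

Given a level $r$ and a multiplier $g\in c+Z^\perp$, consider the smooth function

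$$\mathcal Q(u,v)=\frac r2\left(\|u\|_2^2+\|v\|_2^2\right)-\langle g,u\odot v\rangle .$$

At the balanced factors of $z\in Z$,

$$\mathcal Q=r\|z\|_1-\langle c,z\rangle,\qquad \|\nabla\mathcal Q\|_2^2=2\sum_i|z_i|\,(g_i-r\operatorname{sign}z_i)^2 .$$

The next lemma says that $|\mathcal Q|\le C\|\nabla\mathcal Q\|_2^2$ at these points, uniformly in the multiplier. The uniformity lets us apply it before knowing that the multipliers converge.

**Lemma 3 (Gradient inequality).** *Fix $Z\subseteq\mathbb R^n$, $c\in\mathbb R^n$ and $r\ge0$. There is a constant $C$ such that for all $z\in Z$ and $g\in c+Z^\perp$,*

$$\big|r\|z\|_1-\langle c,z\rangle\big|\le C\sum_i|z_i|\,(g_i-r\operatorname{sign}z_i)^2 .$$

We will see that each group of vanishing coordinates follows a homogeneous form of IRLS, driven by the multipliers of the larger coordinates. The following lemma describes such an iteration.

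**Lemma 4 (One scale).** *Let $z^t\in Z$ have no zero entries and satisfy*

$$z^{t+1}=|z^t|\odot g^t,\qquad g^t\in c^t+Z^\perp,$$

*where $c^t\to c$ geometrically.*

*a) If $c\in Z^\perp$, then $g^t\to0$ geometrically.*

*b) Otherwise, there is $\bar z\in Z$ with $\|\bar z\|_1=1$ and $r=\langle c,\bar z\rangle>0$ such that*

$$\frac{z^t}{\|z^t\|_1}\to\bar z,\qquad \frac{\|z^{t+1}\|_1}{\|z^t\|_1}\to r,\qquad g_i^t\to r\operatorname{sign}\bar z_i\quad(i\in\operatorname{supp}\bar z),$$

*all geometrically.*

## 4 From One Scale to All Scales

Lemma 4 makes no claim of optimality, but it always gives convergence of at least one multiplier. This suffices for an induction. For a regular run, define the dual estimates $g^t=\beta^{t+1}/|\beta^t|\in V^\perp$ for $t\ge1$.

**Theorem 1 (Regular runs).** *In every regular run, $\beta^t$ converges geometrically to a minimizer $\hat\beta$ of (1), and $g^t$ converges geometrically to $g^*$. Moreover, $\operatorname{supp}\hat\beta=\{i:|g_i^*|=1\}$, and this set contains the support of every minimizer.*

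*Proof.* **(i) Homogenization.** The form $\langle g^t,\cdot\rangle$ is constant on $\mathcal A$, with value $\langle g^t,\beta^{t+1}\rangle=E(w^t)$. Thus $h^t=g^t/E(w^t)$ lies in $\mathcal D$. Put

$$z^1=\beta^1,\qquad z^{t+1}=|z^t|\odot h^t .$$

Then $z^t$ is a positive multiple of $\beta^t$, so it lies in $Z_0=\operatorname{span}\mathcal A$. The direction space of $\mathcal D$ is $Z_0^\perp$.

**(ii) Convergence of $h^t$.** We construct sets $\emptyset=S_0\subsetneq S_1\subsetneq\cdots$ such that $h^t_{S_j}$ converges geometrically. Suppose $S=S_j\neq[d]$ has been constructed. Let $T=[d]\setminus S$ and $Z=\{z_T:z\in Z_0\}$.

A vector $a\in\mathbb R^T$ is orthogonal to $Z$ exactly when its extension by zero is orthogonal to $Z_0$. Therefore, for each $\eta$ in the projection of $\mathcal D$ onto $\mathbb R^S$,

$$\{h_T:h\in\mathcal D,\ h_S=\eta\}=c(\eta)+Z^\perp, \tag{4}$$

where $c(\cdot)$ can be chosen affine. The sequence $c^t=c(h^t_S)$ converges geometrically, so Lemma 4 applies to $z^t_T$ and $h^t_T$.

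In case a), set $S_{j+1}=[d]$ and $r_j=0$. In case b), denote the limits by $\bar z_j$ and $r_j$, and set $S_{j+1}=S_j\cup\operatorname{supp}\bar z_j$. After at most $d$ stages, we conclude that $h^t\to h^\infty\in\mathcal D$ geometrically.

**(iii) Identification of the limit.** Consider a stage $j$ in case b), and let $i\in T$. The successive ratios of $|z_i^t|$ tend to $|h_i^\infty|$, and those of $\|z_T^t\|_1$ tend to $r_j$. Since $0<|z_i^t|\le\|z_T^t\|_1$, taking $t$-th roots gives $|h_i^\infty|\le r_j$. Equality holds on $\operatorname{supp}\bar z_j$, so

$$\|h_T^\infty\|_\infty=r_j. \tag{5}$$

This also holds in case a).

Let $h\in\mathcal D$ differ from $h^\infty$, and choose the last $j$ for which they agree on $S_j$. We claim that $\|h_T\|_\infty>r_j$. This is immediate in case a). In case b), (4) gives $\langle h_T,\bar z_j\rangle=r_j$. If $\|h_T\|_\infty\le r_j$, then $h_i=r_j\operatorname{sign}(\bar z_j)_i$ on $\operatorname{supp}\bar z_j$, contrary to the choice of $j$.

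The vectors $h$ and $h^\infty$ therefore have the same entries of modulus above $\|h_T\|_\infty$, while $h$ has more entries of exactly this modulus. Hence $h^\infty=h^*$.

**(iv) Optimality.** Stage $0$ has $c\in\mathcal D$ and thus falls under case b). Since $\beta^t=z^t/\langle c,z^t\rangle$, we obtain $\beta^t\to\hat\beta=\bar z_0/r_0$ geometrically. By (5), every $\beta\in\mathcal A$ satisfies

$$1=\langle h^*,\beta\rangle\le r_0\|\beta\|_1. \tag{6}$$

Equality holds at $\hat\beta$, so $\hat\beta$ is a minimizer and $P^*=1/r_0$. Further,

$$E(w^t)=\frac{\|\beta^{t+1}\|_1/\|\beta^t\|_1}{\|z^{t+1}\|_1/\|z^t\|_1}\to P^*$$

geometrically, which gives $g^t\to g^*$ geometrically.

Equality in (6) forces every minimizer to be supported where $|g_i^*|=1$. For such $i$, the product $\prod_t|g_i^t|$ has nonzero factors tending geometrically to one. Its limit is positive, so $\hat\beta_i\ne0$. ∎

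In any run, the supports decrease and eventually stabilize. Restricting to the final support gives a regular run, so Theorem 1 has the following consequence.

**Corollary 1 (Arbitrary runs).** *Every run converges geometrically. Its limit minimizes $\|\beta\|_1$ among the points of $\mathcal A$ supported on the coordinates that never become exactly zero.*

## 5 Global Convergence from Almost Every Initialization

Some initializations must be excluded.

**Example 1.** Let $\mathcal A=\{(0,1,2,3,9)-\theta\mathbf 1:\theta\in\mathbb R\}$ and $w^0=\mathbf 1$. The first step selects the mean $\theta=3$. The fourth coordinate vanishes, and the run stops at norm $12$. The median $\theta=2$ gives norm $11$.

Some zeros also occur for every initialization. To isolate them, let $\mathcal A_0$ be the affine hull of the basic points, and let $I$ be the union of their supports. Null sets in an affine space refer to its own Lebesgue measure.

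**Lemma 5 (The first step).** *There is a subspace $V'\subseteq\mathbb R^{I^c}$ with $\mathcal A=\mathcal A_0\times V'$. The map $\Psi:(0,\infty)^d\to\mathcal A_0$ is a submersion outside a closed null set.*

The coordinates outside $I$ thus vanish in every minimizer and in every iterate $\beta^t$ with $t\ge1$. They do not influence the other coordinates. Once they are removed, IRLS cannot collapse a set of positive measure.

**Lemma 6 (No collapse).** *Suppose $\mathcal A$ has positive dimension and is the affine hull of its basic points. Let $\Phi(\beta)=\Psi(|\beta|)$ on the points of $\mathcal A$ without zero entries. Then the preimage under $\Phi$ of every null subset of $\mathcal A$ is null.*

We can now prove the main result.

**Theorem 2 (Global convergence of IRLS).** *For every instance of (1), the following hold for almost every $w^0\in(0,\infty)^d$, and also for almost every feasible initialization $\beta^0\in\mathcal A$.*

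*a) The iterates converge geometrically to a global minimizer $\hat\beta$.*

*b) For every $i$, $\lim_t|\beta_i^t|^{1/t}=|g_i^*|$.*

*c) If the minimizer is unique and has support $S\ne[d]$, then*

$$\lim_t\|\beta^t-\hat\beta\|_1^{1/t}=\min\big\{\|g_{S^c}\|_\infty:\ g\in V^\perp,\ g_S=\operatorname{sign}\hat\beta_S\big\}<1 .$$

*Proof.* By Lemma 5, the run takes place in $\mathcal A_0\subset\mathbb R^I$ from the first step on. We claim that almost every run is regular there. This is clear if $\mathcal A_0$ is a point.

Otherwise, the set $N_0\subset\mathcal A_0$ of points with a zero entry in $I$ is null, since no such coordinate vanishes identically. The basic points of $\mathcal A$ remain basic for $\mathcal A_0$, so Lemma 6 applies to $\mathcal A_0$. It shows that $N=\bigcup_{t\ge0}\Phi^{-t}(N_0)$ is null. By Lemma 5, both $\Psi^{-1}(N)$ and $N\times V'$ are null, which proves the claim for both kinds of initialization.

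The strict certificate of $\mathcal A_0\times V'$ is that of $\mathcal A_0$, extended by zero. Parts a) and b) now follow from Theorem 1.

For c), uniqueness implies $V\cap\mathbb R^S=\{0\}$, because the norm is locally affine at $\hat\beta$ along this subspace. Hence $\|\beta^t-\hat\beta\|_1$ is within a constant factor of $\|\beta^t_{S^c}\|_1$. By b), its $t$-th root tends to $\|g^*_{S^c}\|_\infty<1$. The vector $g^*$ is feasible for the stated minimum. Any other feasible $g$ lies in $P^*\mathcal D$ and agrees with $g^*$ on $S$, so Definition 2 gives $\|g_{S^c}\|_\infty\ge\|g^*_{S^c}\|_\infty$. ∎

**Application to optimal design.** Let $x_1,\dots,x_d$ span $\mathbb R^m$, let $c\ne0$, and put $M(w)=\sum_iw_ix_ix_i^\top$. A $c$-optimal design minimizes $c^\top M(w)^-c$ over the probability vectors $w$ with $c\in\operatorname{range}M(w)$.

**Corollary 2 (Singular designs).** *From almost every initial design, the multiplicative algorithm $w_i^{t+1}\propto w_i^t\,|x_i^\top M(w^t)^-c|$ converges geometrically to a $c$-optimal design, even if the limiting information matrix is singular.*

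*Proof.* For $\mathcal A=\{\beta:\sum_i\beta_ix_i=c\}$, the criterion equals $E(w)$, and the algorithm is IRLS with normalized weights. The map $\Psi$ is invariant under scaling, so Theorem 2 applies to almost every point of the simplex. Cauchy–Schwarz gives $E(w)\ge(P^*)^2$ for every design, and the limit $|\hat\beta|/P^*$ attains this bound. ∎

## 6 Computational Complexity

The damped method of [20] has an iteration bound polynomial in the dimension, the inverse accuracy and the largest subdeterminant of the data. No such bound holds for (2), even in expectation.

**Theorem 3 (Doubly exponential transients).** *For every $k\ge1$, there is an instance with $k+1$ equations, $3k+2$ unknowns and integer coefficients of $O(k)$ bits, with the following property. The set $\{\beta\in\mathcal A:\|\beta\|_1\le3\}$ contains a ball of $\mathcal A$ of radius $2^{-O(k^2)}$ such that every run started in the ball satisfies*

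$$\|\beta^t\|_1\ge8P^*\qquad\text{for all }t\le2^{2^k}.$$

*For a uniformly random initialization in this set, the expected time to reach norm below $8P^*$ is therefore at least $2^{2^k-O(k^3)}$.*

The construction nests $k$ copies of a three-coordinate block. While the inner instance is delayed for $T$ steps, the dual estimate of one outer coordinate tends to zero geometrically. That coordinate shrinks to about $2^{-T^2/2}$, although the optimum needs it. Each level thus roughly squares the delay.

## 7 Related Work

**Comparison to prior guarantees.** Table 1 lists the closest results. To our knowledge, none covers (2) on arbitrary instances.

| Reference | Change to (2) | Assumption | Guarantee |
|---|---|---|---|
| Daubechies et al. [5] | Vanishing smoothing | Null space property | Convergence, local linear rate |
| Kümmerle et al. [15] | Vanishing smoothing | Null space property | Global linear rate |
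| Beck [1] | Fixed smoothing | None | Sublinear rate for the smoothed problem |
| Straszak and Vishnoi [20] | Damping | None | Iteration bound |
| Ene and Vladu [8] | Different weight update | None | Iteration bound |
| Theorem 2 | None | None | Asymptotic linear rate from almost every start |

*Table 1: Guarantees for reweighting methods applied to (1).*

**Statistics and location literature.** Kuhn [14] proved that Weiszfeld's algorithm converges to an optimum unless it hits a data point. Chandrasekaran and Tamir [3] showed that the exceptional initializations need not be countable. Theorems 1 and 2 address the corresponding two questions for (1). Classical analysis of IRLS for regression is presented by Osborne [16]. For penalized least squares, Figueiredo et al. [9] show that exact zeros almost surely do not occur under random observations. Theorem 2 instead fixes the data, which may be degenerate. Yu [25] proves convergence of multiplicative design algorithms under a nonsingularity condition, which Corollary 2 avoids for the $c$-criterion.

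**Optimization literature.** The Hadamard form of the $\ell_1$ norm goes back to Grandvalet [10] and Hoff [12], and is developed into a general framework in [13]. Poon and Peyré [22] discuss its relation to IRLS. Ouyang et al. [17] derive Kurdyka–Łojasiewicz exponents for Hadamard surrogates at second-order stationary points. Lemma 3 must also cover other critical levels, and its proof is a finiteness argument in the style of Hoffman's bound [11].

Studying a homogeneous problem near a degenerate face is familiar from affine scaling methods [21]. Accumulating delays along a chain of saddles, as in Theorem 3, appears for gradient descent in [7].

**Hyperplane arrangements.** The proof of Lemma 6 identifies preimages under IRLS with critical points of products of powers of linear functions [23]. The link between non-isolated critical points and linear relations among the exponents comes from the theory of resonance [4]. We prove the elementary case that we need.

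## 8 Summary and Discussion

Unmodified IRLS always converges, and it can miss the optimum only by producing an exact zero. For every instance, harmful zeros arise only from a null set of initializations. Smoothing and damping are therefore unnecessary for almost sure convergence. Theorem 3 shows that unmodified IRLS can nevertheless be extremely slow.

Our results assume exact arithmetic. In floating-point arithmetic, underflow can turn a small coordinate into a permanent zero. The proof of Lemma 3 also relies on there being finitely many sign patterns, so it does not cover group norms or the nuclear norm. Whether Theorem 2 extends to these penalties is not settled here.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 1 and 2

The vector $G_w(c)$ minimizes $\sum_iw_ig_i^2$ over $c+Z^\perp$. By Proposition 1, it is a convex combination of the basic points of this affine space. These are finitely many fixed linear functions of $c$, which proves Lemma 1.

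For Lemma 2, put $F=\sum_iw_ig_i^2=\langle c,w\odot g\rangle>0$. The point $z=(w\odot g)/F$ lies in the fixed affine space $\{z\in Z:\langle c,z\rangle=1\}$, and $z/w$ is orthogonal to its direction space. By Proposition 1, $z$ lies in the convex hull of its basic points. It is therefore bounded independently of $w$. ∎

### A.2 Proof of Lemma 3

For $s\in\{-1,0,1\}^n$ and $J\subseteq[n]$, consider the linear system

$$\bar g\in c+Z^\perp,\qquad \bar g_J=rs_J .$$

Fix one solution of each solvable system. For an unsolvable system, $rs_J$ has positive $\ell_\infty$ distance from the projection of $c+Z^\perp$ onto $\mathbb R^J$. There are finitely many systems, so we can choose $\delta>0$ smaller than all these distances.

Given $z$ and $g$, put $s=\operatorname{sign}z$ and $J=\{i:|g_i-rs_i|<\delta\}$. The corresponding system is solvable. Its fixed solution $\bar g$ gives

$$\big|r\|z\|_1-\langle c,z\rangle\big|=\Big|\sum_{i\notin J}z_i(rs_i-\bar g_i)\Big|\le C\sum_{i\notin J}|z_i|\le\frac C{\delta^2}\sum_i|z_i|(g_i-rs_i)^2 .\qquad∎$$

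### A.3 Proof of Lemma 4

The assumptions give $g^t=G_{|z^t|}(c^t)$. If $c\in Z^\perp$, this equals $G_{|z^t|}(c^t-c)$, and a) follows from Lemma 1. From now on, let $c\notin Z^\perp$.

**(i) Approximate ascent.** Write

$$p^t=z^t/\|z^t\|_1,\qquad s^t=\operatorname{sign}z^t,\qquad \rho_t=\langle c,p^t\rangle,\qquad \varepsilon_t=\|c^t-c\|_\infty .$$

Let $m_t=\sum_i|p_i^t||g_i^t|=\|z^{t+1}\|_1/\|z^t\|_1$, so that $p^{t+1}=|p^t|\odot g^t/m_t$. Since $p^t,p^{t+1}\in Z$,

$$a_t:=\langle c^t,p^t\rangle=\sum_i|p_i^t|s_i^tg_i^t,\qquad b_t:=\langle c^t,p^{t+1}\rangle=\frac1{m_t}\sum_i|p_i^t|(g_i^t)^2 .$$

The triangle inequality and Cauchy–Schwarz give $a_t\le m_t\le b_t$.

Factor both $p^t$ and $p^{t+1}$ with the same second Hadamard factor $\sqrt{|p^t|}$. The squared distance between the first factors is

$$D_t=\sum_i|p_i^t|\Big(\frac{g_i^t}{m_t}-s_i^t\Big)^2=\frac{b_t-2a_t+m_t}{m_t}\le\frac{2(b_t-a_t)}{m_t}.$$

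Since $|a_t-\rho_t|\le\varepsilon_t$ and $|b_t-\rho_{t+1}|\le\varepsilon_t$, it follows that

$$\rho_{t+1}-\rho_t\ge\tfrac12m_tD_t-2\varepsilon_t. \tag{7}$$

Cauchy–Schwarz also gives

$$\|p^{t+1}-p^t\|_1\le\sqrt{D_t},\qquad |m_t-\rho_t|\le m_t\sqrt{D_t}+\varepsilon_t. \tag{8}$$

The sequence $\rho_t$ is bounded and $\varepsilon_t$ is summable. By (7), $\rho_t$ has a limit $r$. Then $a_t$, $b_t$ and $m_t$ all tend to $r$, and $r\ge0$.

**(ii) The limit is positive.** Put $f=G_{|z^t|}(c)$ and $F_t=\sum_i|z_i^t|f_i^2>0$. Both $|z^t|\odot f$ and $|z^t|\odot g^t$ lie in $Z$. Hence

$$\langle c,z^{t+1}\rangle=\langle f,|z^t|\odot g^t\rangle=\langle|z^t|\odot f,c^t\rangle=F_t+\langle|z^t|\odot f,c^t-c\rangle .$$

By Lemma 2, this is at least $(1-C\varepsilon_t)F_t\ge F_t/2$ for large $t$. Lemma 3 at level zero gives $F_t\ge|\langle c,z^t\rangle|/C$.

Thus $\langle c,z^t\rangle$, and with it $\|z^t\|_1$, is eventually bounded below by a positive geometric sequence. This is incompatible with $m_t\to0$, so $r>0$.

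**(iii) Geometric convergence.** Put $\Delta_t=r-\rho_t$. Apply Lemma 3 to $p^t$ and $g^t+c-c^t\in c+Z^\perp$, and then use (8):

$$|\Delta_t|\le C\big(m_t^2D_t+(m_t-r)^2+\varepsilon_t^2\big)\le C\big(D_t+\Delta_t^2+\varepsilon_t^2\big).$$

Since $\Delta_t\to0$, we obtain $|\Delta_t|\le C(D_t+\varepsilon_t)$ for large $t$. Also $m_t\ge r/2$ for large $t$. Thus (7) gives, for some $\kappa\in(0,1)$,

$$\Delta_{t+1}\le\Delta_t-\tfrac r4D_t+2\varepsilon_t\le(1-\kappa)\Delta_t+C\varepsilon_t. \tag{9}$$

Summing (7) gives $\Delta_t\ge-2\sum_{\tau\ge t}\varepsilon_\tau$. Hence $\Delta_t\to0$ geometrically, and the first inequality in (9) gives the same for $D_t$.

By (8), $p^t\to\bar z$ and $m_t\to r$ geometrically, where $\|\bar z\|_1=1$ and $\langle c,\bar z\rangle=r$. For $i\in\operatorname{supp}\bar z$, the weight $|p_i^t|$ stays away from zero, and $s_i^t$ is eventually $\operatorname{sign}\bar z_i$. The bound $|p_i^t|(g_i^t/m_t-s_i^t)^2\le D_t$ completes the proof. ∎

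### A.4 Proof of Lemma 5

By Proposition 1, $\Psi$ is rational on $(0,\infty)^d$ and takes values in $\mathcal A_0$. Fixing the weights in $B$ and sending the others to zero gives $\Psi(w)\to\beta^B$. No coordinate $\Psi_i$ with $i\in I$ is therefore identically zero, and $\operatorname{supp}\Psi(w)=I$ outside a closed null set.

Fix such a $w$. Let $\Pi$ be the orthogonal projection onto $V$ for the inner product $\sum_ix_iy_i/w_i$. Differentiate $\Psi=w\odot g$, where $g\in V^\perp$. The derivative $\dot\Psi$ lies in $V$, and $w\odot\dot g$ is orthogonal to $V$ in this inner product. Hence

$$\dot\Psi=\Pi(g\odot\dot w),$$

so the derivative has range $\Pi\mathbb R^I$.

This range is contained in the direction space $V_0$ of $\mathcal A_0$. It also contains $V_0$, since $V_0\subseteq V\cap\mathbb R^I$. Thus $\Psi$ is a submersion at $w$.

Finally, the self-adjoint map $\Pi$ leaves $\mathbb R^I$ invariant, and therefore also its orthogonal complement $\mathbb R^{I^c}$. We obtain $V=V_0\times V'$ with $V'=\Pi\mathbb R^{I^c}$. ∎

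### A.5 Proof of Lemma 6

Fix $s\in\{\pm1\}^d$ such that $R=\{x\in\mathcal A:s_ix_i>0\text{ for all }i\}$ is nonempty. Let $n=\dim V$, and let $q_1^\top,\dots,q_d^\top$ be the rows of a matrix $Q\in\mathbb R^{d\times n}$ whose columns form a basis of $V$. For $x\in R$, the point $y=\Phi(x)\in\mathcal A$ is characterized by

$$\sum_i\frac{s_iy_iz_i}{x_i}=0\qquad\text{for all }z\in V. \tag{10}$$

Solving for $y$ gives

$$\Phi_s(x)=x-QH(x)^{-1}Q^\top s,\qquad H(x)=\sum_i\frac{s_i}{x_i}q_iq_i^\top .$$

This defines a rational map on the complexification $\mathcal A_{\mathbb C}$. It satisfies (10) wherever $x$ has no zero entries and $H(x)$ is invertible. For nonempty $J\subseteq[d]$, put $\ell_J(y)=\sum_{i\in J}s_iy_i$.

**(i) No function $\ell_J\circ\Phi_s$ vanishes identically.** Let $a$ be a basic point and let $x^0\in R$. As $\tau\downarrow0$,

$$H\big(a+\tau(x^0-a)\big)=\frac1\tau\sum_{i:a_i=0}\frac{q_iq_i^\top}{|x_i^0|}+O(1).$$

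The sum is positive definite because $a$ is basic. Therefore $H^{-1}=O(\tau)$ and $\Phi_s(a+\tau(x^0-a))\to a$.

If $\ell_J\circ\Phi_s$ vanished identically, then $\ell_J$ would vanish at all basic points, and hence on $\mathcal A$. But $\ell_J>0$ on $R$.

**(ii) Finite fibers.** Suppose that $\ell_J(y)\ne0$ for every nonempty $J$. Let $F_y$ be the set of solutions $x\in\mathcal A_{\mathbb C}$ of (10) without zero entries. We show that $F_y$ is compact. Otherwise, it contains a sequence $x^j$ of one of two kinds.

- The sequence converges to a point $x^\infty$ whose set $J$ of zero entries is nonempty. Insert $z=x^j-x^\infty\in V_{\mathbb C}$ in (10).
- We have $\|x^j\|\to\infty$ and $x^j/\|x^j\|\to a\in V_{\mathbb C}$. Put $J=\operatorname{supp}a$ and insert $z=\|x^j\|a$.

In both cases, $z_i/x_i^j$ tends to one for $i\in J$ and to zero otherwise. This gives $\ell_J(y)=0$, a contradiction.

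The embedding $x\mapsto(x,1/x)$ identifies $F_y$ with a complex affine algebraic set. A compact set of this kind is finite.

**(iii) Conclusion.** By (i), there is a point $x$ at which the derivative of $\Phi_s$ has its maximal rank and all $\ell_J(\Phi_s(x))$ are nonzero. If this rank were below $n$, the holomorphic constant rank theorem would give an infinite fiber through $x$, contradicting (ii).

The Jacobian determinant of $\Phi_s$ is thus a nonzero rational function. Outside a null subset of $R$, the map $\Phi$ is a local diffeomorphism, so preimages of null sets in $R$ are null. There are finitely many sign vectors $s$. ∎

### A.6 Proof of Theorem 3

**(i) Construction.** Put

$$M=2^{7k+4},\qquad \Lambda=7k+13,\qquad \theta=\frac1{16M},\qquad T_j=2\Lambda\cdot2^{2^j}.$$

Then $288M\le2^\Lambda$ and $T_j=T_{j-1}^2/(2\Lambda)$. Define $\mathcal B_0=\{(x,\eta):x-M\eta=1\}$ and

$$\mathcal B_j=\Big\{(z,x',x,\eta):\ z\in\operatorname{span}\mathcal B_{j-1},\quad x'+\tfrac1{48}\tau_{j-1}(z)+M\eta=1,\quad x-M\eta=1\Big\}.$$

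Here $\tau_j$ is the form $x-M\eta$ in the last two coordinates of level $j$, so $\tau_j=1$ on $\mathcal B_j$. The instance is $\mathcal A=\mathcal B_k$. Its equations are $48x_j'+\tau_{j-1}+48M\eta_j=48\tau_j$ for $1\le j\le k$, together with $\tau_k=1$.

At any level, write $e=M\eta$ and $p=\tau_{j-1}(z)/48$, so that $x'=1-p-e$ and $x=1+e$. Choosing $e=-1$ and $p=2$ shows that the optimal values satisfy $P_0^*\le1/M$ and $P_j^*\le96P_{j-1}^*+1/M$. Thus

$$P_k^*\le97^k/M\le1/16 .$$

Call a point of $\mathcal B_0$ *admissible* if $|e|\le2^{-\Lambda T_0-1}$. Call a point of $\mathcal B_j$ admissible if $|p|,|e|\le\theta$ and $z=48p\beta$ for an admissible $\beta\in\mathcal B_{j-1}$. By induction, admissible points have norm at most $2+148\theta\le3$.

We claim that a run in $\mathcal B_j$ from an admissible point satisfies

$$|e^t|\le\tfrac12\qquad\text{for }t\le T_j. \tag{11}$$

At level zero, $|e^{t+1}|=M|e^t|/(|x^t|+M|e^t|)\le2^\Lambda|e^t|$ as long as $|e^t|\le1/2$. This proves (11) for $j=0$.

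**(ii) One step at level $j\ge1$.** Let $\beta^t$ be the run in $\mathcal B_{j-1}$ from the inner initial point. Put $E_t=E(|\beta^t|)$ and $T=T_{j-1}$. By (3), $E_t\le3$ for all $t$. By (11) at level $j-1$, one coordinate of $\beta^t$ stays in $[1/2,3/2]$ up to time $T$. Hence $E_t\ge1/6$ for $t<T$.

Minimizing first over $z$ for fixed $p$ shows inductively that $z^t=48p^t\beta^t$. What remains is a weighted least-norm problem in $(x',x,p,e)$, with constraints $x'+p+e=1$ and $x-e=1$, and with weights

$$|x'^t|,\qquad|x^t|,\qquad\mu=\frac{|p^t|}{48E_t},\qquad\nu=M|e^t| .$$

Suppose $|e^t|\le1/2$, and put $A=1/(|x'^t|+\mu)$ and $B=1/|x^t|$. Since $|x'^t|+|p^t|\ge1/2$ and $\mu\ge|p^t|/144$, we have $A\le288$ and $B\le2$. Solving for the two multipliers gives

$$e^{t+1}=\frac{\nu(A-B)}{1+\nu(A+B)},\qquad p^{t+1}=\mu A\,(1-e^{t+1}). \tag{12}$$

In particular, $|e^{t+1}|\le1$ and

$$|e^{t+1}|\le288M|e^t|\le2^\Lambda|e^t|. \tag{13}$$

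**(iii) Squaring the delay.** We show that $|p^t|,|e^t|\le2^{-t}\theta$ for $t\le T$. If this holds at some $t<T$, then $\mu\le|p^t|/8$, $A\le8/7$ and $B\le16/15$. Therefore

$$|A-B|=AB\,|p^t+2e^t-\mu|\le4\cdot2^{-t}\theta .$$

Now (12) gives $|p^{t+1}|\le|p^t|/2$ and $|e^{t+1}|\le2^{-t-2}|e^t|$, which continues the induction.

Multiplying the last bounds yields $|e^T|\le2^{-T^2/2-1}$. By (13), $|e^t|$ then stays at most $1/2$ for another $T^2/(2\Lambda)=T_j$ steps. This proves (11). At level $k$, the norm of the iterate is consequently at least $x^t\ge1/2\ge8P_k^*$ for $t\le T_k$.

**(iv) Size of the admissible set.** In the coordinates of $\mathcal B_k$, the parameters of level $j$ are $e_j=M\eta_j/\tau_j$ and $p_j=\tau_{j-1}/(48\tau_j)$. Consider the point with all $e_j=0$ and all $p_j=\theta/2$. There,

$$1\ge\tau_j=(24\theta)^{k-j}\ge2^{-O(k^2)},$$

and every admissibility inequality has slack at least $2^{-O(k^2)}$. The linear forms involved have coefficients of size $2^{O(k)}$. A ball of radius $2^{-O(k^2)}$ around this point is therefore admissible.

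Since $\dim\mathcal B_k=2k+1$, this ball occupies a fraction at least $2^{-O(k^3)}$ of $\{\beta\in\mathcal B_k:\|\beta\|_1\le3\}$. The bound on the expectation follows. ∎

## References

[1] A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.*, 2015.

[2] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.

[3] R. Chandrasekaran, A. Tamir. Open questions concerning Weiszfeld's algorithm for the Fermat–Weber location problem. *Math. Program.*, 1989.

[4] D. Cohen, G. Denham, M. Falk, A. Varchenko. Critical points and resonance of hyperplane arrangements. *Canad. J. Math.*, 2011.

[5] I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 2010.

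[6] I. I. Dikin. On the speed of an iterative process. *Upravlyaemye Sistemy*, 1974.

[7] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[8] A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

[9] M. Figueiredo, J. Bioucas-Dias, R. Nowak. Majorization–minimization algorithms for wavelet-based image restoration. *IEEE Trans. Image Process.*, 2007.

[10] Y. Grandvalet. Least absolute shrinkage is equivalent to quadratic penalization. *ICANN*, 1998.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[12] P. D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.*, 2017.

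[13] C. Kolb, C. L. Müller, B. Bischl, D. Rügamer. Smoothing the edges: smooth optimization for sparse regularization using Hadamard overparametrization. *Machine Learning*, 2026. arXiv:2307.03571.

[14] H. W. Kuhn. A note on Fermat's problem. *Math. Program.*, 1973.

[15] C. Kümmerle, C. Mayrink Verdun, D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*, 2021.

[16] M. R. Osborne. *Finite Algorithms in Optimization and Data Analysis*. Wiley, 1985.

[17] W. Ouyang, Y. Liu, T. K. Pong, H. Wang. Kurdyka–Łojasiewicz exponent via Hadamard parametrization. *SIAM J. Optim.*, 2025.

[18] J. R. Rice. Tchebycheff approximation in a compact metric space. *Bull. Amer. Math. Soc.*, 1962.

[19] E. J. Schlossmacher. An iterative technique for absolute deviations curve fitting. *J. Amer. Statist. Assoc.*, 1973.

[20] D. Straszak, N. K. Vishnoi. IRLS and slime mold: equivalence and convergence. arXiv:1601.02712. Journal version in *Math. Program.*, 2022.

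[21] T. Tsuchiya, M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.*, 1995.

[22] C. Poon, G. Peyré. Smooth bilevel programming for sparse regularization. *NeurIPS*, 2021.

[23] A. Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.*, 1995.

[24] E. Weiszfeld. Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Math. J.*, 1937.

[25] Y. Yu. Monotonic convergence of a general algorithm for computing optimal designs. *Ann. Statist.*, 2010.
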